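# Exact Solution of Stochastic Games and Robust MDPs with Many Actions in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a randomized algorithm that exactly solves discounted turn-based stochastic games, Markov decision processes (MDPs), and robust MDPs with finitely many scenarios. For $n$ states, $m$ actions in total, and any fixed discount factor, it uses $\tilde O(mn+n^{2.55})$ expected arithmetic operations and is strongly polynomial. The best previous bound, established for MDPs only, is $\tilde O(mn^2+n^{\omega+1})$, where $\omega$ is the matrix multiplication exponent. When $m\ge n^{1.55}$, our bound is nearly linear in the size of the transition table and is optimal up to logarithmic factors. The algorithm eliminates actions one scale at a time. We show that at a least-squares fit to $O(n)$ of the actions, the advantage function is sparse on average over the scales. All scales can therefore be processed for the price of polylogarithmically many passes over the input.

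## 1. Introduction

Planning in a known discounted model is a basic computational task in reinforcement learning. Its standard forms are the Markov decision process (MDP) [20], the two-player turn-based stochastic game [25], and the robust MDP [12, 19]. Each has $n$ states and $m$ actions in total, and each action carries a cost and a distribution over next states. The transition table thus has $mn$ entries. We write $H=(1-\gamma)^{-1}$, where $\gamma$ is the discount factor.

Planning algorithms fall into two groups. The first computes approximate solutions. For bounded costs, value iteration reaches accuracy $\epsilon$ in $O(Hmn\log(H/\epsilon))$ operations. For MDPs, sampling improves the dependence on $H$ [14, 26], and an interior point method needs $\tilde O((mn+n^{2.5})\log(1/\epsilon))$ operations [4]. These guarantees identify the optimal actions only when $\epsilon$ is below the smallest positive action gap, which can be arbitrarily small. In particular, value iteration is not strongly polynomial [8].

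The second group computes exact solutions, with operation counts that do not depend on the gaps. Ye obtained such bounds for MDPs with a fixed discount factor, first for an interior point method [28] and then for the simplex method and policy iteration [29]. Hansen, Miltersen and Zwick [11] extended them to games. Later work sharpened the iteration counts [2, 22] and covered policy gradient methods [15] and robust MDPs [3, 30]. The fastest known exact algorithm for MDPs is due to Graur, Sidford and Tu [10]. It reduces the problem to $\tilde O(n)$ policy evaluations and approximate solves.

A polynomial gap separates the two groups. At a fixed discount, approximation takes nearly linear time, whereas all these exact bounds are at least $mn^2$. Exact methods work through the action gaps from largest to smallest, and the gaps can occupy $n$ widely separated scales. At each scale, these methods solve a linear system and read the whole table again. To our knowledge, it has been open whether exact solution in nearly linear time is possible for any polynomial relation between $m$ and $n$, even for MDPs.

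In this paper, we show that it is possible for all three models whenever $m\ge n^{1.55}$. Theorem 5.4 gives an algorithm that always returns the exact value function and uses
$$\tilde O(H^7mn+n^{2.55})$$
expected operations. Without fast matrix multiplication, it uses $\tilde O(H^5mn+n^3)$. For fixed $\gamma$, the latter is, up to logarithms, the cost of one step of policy iteration with Gaussian elimination.

| Model | Method | Operations for fixed $\gamma$ |
|---|---|---|
| MDP | Policy iteration [22, 29] | $O(m^2n+mn^\omega)$ |
| MDP | Randomized reduction [10] | $\tilde O(mn^2+n^{\omega+1})$ |
| Game, finite-scenario robust MDP | Strategy iteration [3, 11, 30] | $\tilde O(m)$ exact MDP solves |
| All three | Theorem 5.4 | $\tilde O(mn+n^{2.55})$ |
| All three | Lower bound for $m\ge 2n$ (Proposition 5.5) | $\Omega(mn)$ |

With the current bound $\omega<2.372$, the improvement over [10] is a factor between $n^{0.82}$ and $n$, up to logarithms. We do not claim optimality when $m<n^{1.55}$. Also, some bounds in [10] depend only logarithmically on $H$, and they remain better for MDPs with very long horizons.

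Our outer loop uses action elimination [18, 28] and random policies [10]. The main new ingredient is the point at which advantages are measured. At the value function of a policy, one wrong action can perturb all $m$ advantages. We instead use a least-squares fit to a policy and about $n$ random actions. At this point, only $\tilde O(m/n)$ advantages per scale are significant on average, for fixed $\gamma$ (Theorem 4.2). A sketch finds them without reading the table. The second new ingredient is a method, based on random walks, for maintaining the fit in subquadratic amortized time as dense rows are inserted and deleted (Lemma 5.1).

Section 2 introduces the model and a computable error bound. Section 3 presents the elimination method and bounds its number of rounds. Section 4 proves the sparsity result. Section 5 implements each step and establishes the runtime.

### 1.1. Notation

We write $e_s$ for a standard basis vector and $\preceq$ for the positive semidefinite order. The notation $\tilde O$ hides powers of $\log(2mH)$. We fix an integer $\Lambda=\Theta(\log(2mH))$ with $\Lambda\ge K_0\ln(2mH)$, where $K_0$ is a sufficiently large absolute constant.

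An *operation* is an arithmetic operation, a comparison, or a fair coin toss. Once its cumulative sums are known, a distribution on $k$ points can be sampled exactly in $O(\log^2(2k))$ expected operations. To do so, generate the bits of a uniform number until its position among the sums is determined. An algorithm is *strongly polynomial for fixed $\gamma$* if its expected operation count is polynomial in $m$ and, on rational input, all its numbers have polynomial bit length.

## 2. Min–max Bellman equations, action gaps, and a computable error bound

Let $\mathcal S$ be a set of $n$ states. Each state $s$ has a nonempty finite set $\mathcal A_s$ of actions. These sets are disjoint, and their union $\mathcal A$ has $m$ elements. Action $a$ has a cost $c_a$ and a distribution $p_a$ on $\mathcal S$.

Each state also has a formula $\Phi_s$, built from binary $\min$ and $\max$, in which one variable for each $a\in\mathcal A_s$ occurs exactly once. Given $\gamma\in[0,1)$, we want the solution $V^*$ of
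$$V(s)=\Phi_s\big(c_a+\gamma\langle p_a,V\rangle : a\in\mathcal A_s\big),\qquad s\in\mathcal S. \tag{2.1}$$
A min–max formula is 1-Lipschitz in $\|\cdot\|_\infty$. The right-hand side is therefore a $\gamma$-contraction, so $V^*$ exists and is unique.

In an MDP, every $\Phi_s$ is a minimum. In a turn-based game, each is a minimum or a maximum. In a state-action rectangular robust MDP whose uncertainty sets are finite, or are polytopes listed by their vertices, $\Phi_s$ is a minimum over decisions of a maximum over scenarios. An action is then a decision–scenario pair. In all three models, strategies that are greedy for $V^*$ are optimal [12, 20, 25], and they can be found with $O(mn)$ further operations.

### 2.1. Advantages and restricted equations

For $a\in\mathcal A_s$, define the *advantage* $\psi_a$ and the *gap* $\Delta_a$ by
$$b_a:=\gamma p_a-e_s,\qquad \psi_a(V):=c_a+\langle b_a,V\rangle,\qquad \Delta_a:=|\psi_a(V^*)|.$$
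Since $\|b_a\|_1\le2$, we have
$$|\psi_a(V)-\psi_a(V')|\le 2\|V-V'\|_\infty. \tag{2.2}$$

Let $\mathcal A(\tau):=\{a:\Delta_a\le\tau\}$. Equation (2.1) says that $\Phi_s(\psi(V^*))=0$. A min–max formula returns one of its arguments, so every state has an action in $\mathcal A(0)$.

For $\mathcal A(0)\subseteq U\subseteq\mathcal A$, let $\Phi_s^U$ be obtained from $\Phi_s$ by replacing each variable $a\notin U$ with $+\infty$ or $-\infty$, according to the sign of $\psi_a(V^*)$. Set
$$(\mathcal T_UV)(s):=V(s)+\Phi_s^U(\psi(V)).$$

**Lemma 2.1.** *The formula $\Phi_s^U$ simplifies to a min–max formula in some of the variables of $U\cap\mathcal A_s$. The map $\mathcal T_U$ is a $\gamma$-contraction in $\|\cdot\|_\infty$ with fixed point $V^*$.*

*Proof.* Nondecreasing maps, including the sign function, commute with $\min$ and $\max$. The substitution preserves the sign of every argument at $V^*$, so $\Phi_s^U(\psi(V^*))=0$. Simplifying the infinite constants leaves either an infinite constant or a min–max formula, and we have just excluded the first case. Thus $(\mathcal T_UV)(s)=\Phi^U_s(c_a+\gamma\langle p_a,V\rangle:a\in U\cap\mathcal A_s)$, which is a $\gamma$-contraction. ∎

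Call an $n\times n$ matrix $B$ a *basis* if, for each $s$, its row $s$ is $\gamma q_s-e_s$ for some distribution $q_s$. A basis controls every row $b_a$.

**Lemma 2.2.** *For every basis $B$, vector $x$, and action $a$,*
$$\|x\|_\infty\le H\|Bx\|_2,\qquad \langle b_a,x\rangle^2\le 4H^2\|Bx\|_2^2 .$$

*Proof.* At a state where $|x(s)|$ is largest, $|(Bx)(s)|\ge(1-\gamma)\|x\|_\infty$. The second claim then follows from $\|b_a\|_1\le2$. ∎

### 2.2. A computable error bound

For $U$ as above and a nonempty $W\subseteq U$, define
$$g_{U,W}(V):=\max\Big\{\|\mathcal T_UV-V\|_\infty,\ \max_{a\in W}|\psi_a(V)|\Big\}.$$
This quantity reveals the scale of the unknown gaps in $W$.

**Proposition 2.3.** *Let $g=g_{U,W}(V)$ and $\delta=\max_{a\in W}\Delta_a$. Then*
$$\|V-V^*\|_\infty\le Hg,\qquad \delta\le 3Hg,\qquad g\le\delta+2\|V-V^*\|_\infty .$$

*Proof.* Lemma 2.1 gives
$$(1-\gamma)\|V-V^*\|_\infty\le\|\mathcal T_UV-V\|_\infty\le2\|V-V^*\|_\infty,$$
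and the first claim follows. By (2.2), the numbers $\Delta_a$ and $|\psi_a(V)|$ differ by at most $2\|V-V^*\|_\infty$. This gives the other two claims. ∎

For an MDP, when $U=\mathcal A$, $W$ is a policy, and $V$ is its value, $g$ is the maximum of the advantage gap function of Ju and Lan [15]. They prove a two-sided bound of this kind and use it to reset the scale of their step sizes. A similar bound sets the accuracy in [10]. We will use $g$ to jump over scales at which $W$ has no gaps.

## 3. Gap-independent convergence for least-squares elimination

This section describes the method and bounds its progress under an accuracy assumption. The cost of meeting that assumption is treated in Section 5.

### 3.1. Basic method

At the start, order each $\mathcal A_s$ uniformly at random. Independently, form a set $R$ by including each action independently with probability $n/m$.

In round $t$, the surviving actions form a set $U_t$, and $\pi_t(s)$ is the first survivor in $\mathcal A_s$. The previous round supplies a set $F_{t-1}$ of flagged states and an estimate $\hat V_{t-1}$ of $V^*$. We use the loss
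$$L_t(V):=\sum_{a\in R\cap U_t}\psi_a(V)^2+\sum_{s\in\mathcal S}\psi_{\pi_t(s)}(V)^2+\sum_{s\in F_{t-1}}\big[(1-\gamma)(\hat V_{t-1}(s)-V(s))\big]^2. \tag{3.1}$$
This is a form of Bellman residual minimization [24].

We call the affine functions squared in (3.1) *terms*, and those in the last sum *anchors*. An anchor has gradient $\gamma e_s-e_s$. Hence every term has a gradient of the form $\gamma q-e_s$, where $q$ is a distribution. Let $C_t$ be the matrix whose rows are these gradients. The rows from the middle sum form a basis.

> **Algorithm 1** (least-squares elimination)
>
> Set $U_1=\mathcal A$, $F_0=\emptyset$, and $\tau_0=+\infty$. For $t=1,2,\dots$:
>
> 1. Set $W_t=(R\cap U_t)\cup\{\pi_t(s):s\in\mathcal S\}$. Compute an approximate minimizer $V_t$ of $L_t$.
> 2. If $F_{t-1}\neq\emptyset$, set $\tau_t=\tau_{t-1}/2$. Otherwise, compute $g_t=g_{U_t,W_t}(V_t)$, return $V_t$ if $g_t=0$, and set $\tau_t=\min\{\tau_{t-1}/2,\,3Hg_t\}$.
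> 3. Compute an estimate $\hat V_t$ of $V^*$, and estimates $\hat\psi_t(a)$ of $\psi_a(V^*)$ for $a\in U_t$.
> 4. Set $F_t=\{s:|\hat\psi_t(\pi_t(s))|>\tau_t/4\}$ and $U_{t+1}=\{a\in U_t:|\hat\psi_t(a)|\le3\tau_t/4\}$. In the formulas, replace each removed action by $\pm\infty$ according to the sign of $\hat\psi_t(a)$.

Statements involving $\tau_t$, and sums over $t$, refer to rounds that do not return.

**Assumption 3.1.** For some $\beta\ge1$, every round satisfies
$$L_t(V_t)\le\beta L_t(V^*), \tag{3.2}$$
$$\|\hat V_t-V^*\|_\infty\le\tau_t/8,\qquad |\hat\psi_t(a)-\psi_a(V^*)|\le\tau_t/8\quad\text{for all } a\in U_t. \tag{3.3}$$

We first record what the thresholds guarantee.

**Lemma 3.2.** *Under Assumption 3.1, the substituted signs are correct, $\mathcal A(0)\subseteq U_t$, and the following hold.*

*(a) Every $a\notin U_t$ has $\Delta_a>\tau_t$, and every $a\in U_{t+1}$ has $\Delta_a\le\tau_t$.*

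*(b) Every $a\in W_t$ has $\Delta_a\le2\tau_t$.*

*(c) If $s\in F_t$, then $\Delta_{\pi_t(s)}>\tau_t/8$. If $s\notin F_t$, then $\pi_{t+1}(s)=\pi_t(s)$.*

*(d) If $s\notin F_{t-1}$, then $\Delta_{\pi_t(s)}\le\tau_t$, and every action preceding $\pi_t(s)$ has gap greater than $2\tau_t$.*

*Proof.* By (3.3), an action removed in round $i$ receives the correct sign and has gap greater than $5\tau_i/8$. This exceeds $\tau_t$ for all $t>i$. An action kept in round $t$ has gap at most $7\tau_t/8$. This proves the opening claims and (a). Part (c) follows directly from (3.3) and step 4.

Either $\tau_t=3Hg_t$ or $\tau_t=\tau_{t-1}/2$. In the first case, Proposition 2.3 bounds every gap in $W_t$ by $\tau_t$. In the second, (a) bounds every gap in $U_t$ by $\tau_{t-1}=2\tau_t$. This proves (b).

For (d) with $t=1$, the first case applies and $\pi_1(s)$ has no predecessor. For $t\ge2$, the action $\pi_t(s)=\pi_{t-1}(s)$ has gap at most $3\tau_{t-1}/8$, so its gap is at most $\tau_t$ in either case. Its predecessors lie outside $U_{t-1}$, so their gaps exceed $\tau_{t-1}\ge2\tau_t$. ∎

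Next, a small loss implies a small error.

**Lemma 3.3.** *If (3.2) holds, then*
$$\|C_t(V_t-V^*)\|_2^2\le4\beta L_t(V^*),\qquad \|V_t-V^*\|_\infty^2\le4H^2\beta L_t(V^*).$$

*Proof.* The entries of $C_t(V_t-V^*)$ are the differences between the terms at $V_t$ and at $V^*$. Its squared norm is thus at most $2L_t(V_t)+2L_t(V^*)$. For the second bound, apply Lemma 2.2 to the basis contained in $C_t$. ∎

### 3.2. An amortized bound

Call an action a *record* if its gap is strictly smaller than the gaps of all its predecessors. Let $Q$ be the set of records, and let $z:=|Q|+|R|$, so that $n\le z\le 2m$. The $i$th action of a random order is a record with probability at most $1/i$. Hence
$$\mathbb E z\le n(2+\ln m). \tag{3.4}$$
Define the normalized loss $\ell_t:=L_t(V^*)/\tau_t^2$.

**Theorem 3.4.** *Under Assumption 3.1, Algorithm 1 returns $V^*$ after $O(z\log(2mH\beta))$ rounds. Moreover,*
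$$\sum_t|F_t|\le5z,\qquad \sum_t\ell_t\le22z.$$

*Proof.* Fix $t$ and $s$. Among $\pi_t(s)$ and its predecessors, let $a'$ be the first action of smallest gap. Then $a'$ is a record, and Lemma 3.2(a,b) gives
$$\tfrac12\Delta_{\pi_t(s)}\le\Delta_{a'}\le\Delta_{\pi_t(s)}\le2\tau_t. \tag{3.5}$$

If $s\in F_t$, Lemma 3.2(c) yields $\Delta_{a'}/2\le\tau_t<16\Delta_{a'}$. Since $\tau_t$ at least halves in each round, a given record satisfies this in at most five rounds. Thus $\sum_t|F_t|\le5|Q|$.

Halving also gives, for every action $a$,
$$\sum_{t:\,\Delta_a\le2\tau_t}\Delta_a^2/\tau_t^2\le16/3.$$
The first sum in (3.1) therefore contributes at most $16|R|/3$ to $\sum_t\ell_t$. By (3.5), the second contributes at most $64|Q|/3$. Anchors occur only when $\tau_t=\tau_{t-1}/2$, so each contributes at most $1/16$ by (3.3). The total is at most $22z$.

At most $5z$ rounds have $F_{t-1}\ne\emptyset$. Consider any other round that does not return, and let $\delta=\max_{a\in W_t}\Delta_a$. Then $L_t(V^*)\le2m\delta^2$. Proposition 2.3 and Lemma 3.3 give
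$$0<\tau_t\le3Hg_t\le3H\big(1+4H\sqrt{2m\beta}\big)\delta\le21H^2\sqrt{m\beta}\,\delta.$$
By Lemma 3.2(b) and (3.5), some $a'\in Q\cup R$ satisfies
$$\Delta_{a'}/2\le\tau_t\le42H^2\sqrt{m\beta}\,\Delta_{a'}.$$
Each $a'$ can do so in only $O(\log(2mH\beta))$ rounds. The algorithm therefore stops within the stated bound. It stops with $g_t=0$, so $V_t=V^*$ by Proposition 2.3. ∎

The round count matches that of [10] up to logarithms. The bound on $\sum_t\ell_t$ says more: on average, $V^*$ fits all the terms with total squared error only $\tilde O(\tau_t^2)$. The next section transfers this property to the actions outside the fit.

## 4. Sparsity of the advantage function

Uniform row sampling approximates a matrix whose rows have small leverage [7], and Lemma 2.2 bounds the leverage once a basis is present. However, the basis $\pi_t$ depends on $R$ through the earlier rounds. The anchors let us replace it with a basis that does not.

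For $\tau>0$, let $f_s(\tau)$ be the first action of $\mathcal A_s$ with gap at most $\tau$. Define a basis $B(\tau)$ by
$$\text{row $s$ of }B(\tau):=\begin{cases}b_{f_s(\tau)}&\text{if }f_s(\tau)=f_s(2\tau),\\ \gamma e_s-e_s&\text{otherwise.}\end{cases}$$
This matrix is used only in the analysis. Set $\lambda:=32H^2\Lambda$.

**Lemma 4.1.** *With probability at least $1-3m^2e^{-\Lambda}$, for all $\tau>0$ and all $x\in\mathbb R^n$,*
$$\frac nm\sum_{a\in\mathcal A(\tau)}\langle b_a,x\rangle^2\le2\sum_{a\in R\cap\mathcal A(\tau)}\langle b_a,x\rangle^2+\lambda\|B(\tau)x\|_2^2. \tag{4.1}$$

*Proof.* We use the matrix Chernoff bound [27, Theorem 1.1] in the following form. If independent positive semidefinite $n\times n$ matrices have norm at most $\rho$ and their expectations sum to $I$, then their sum dominates $I/2$ except with probability $ne^{-1/(8\rho)}$.

Condition on the orders, fix $\tau$, and write $B=B(\tau)$. Let
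$$\Sigma:=\frac nm\sum_{a\in\mathcal A(\tau)}b_ab_a^\top+\lambda B^\top B.$$
By Lemma 2.2, $\Sigma$ is positive definite and $b_a^\top\Sigma^{-1}b_a\le4H^2/\lambda=1/(8\Lambda)$. Apply the Chernoff bound to the matrices
$$\mathbf 1\{a\in R\}\,\Sigma^{-1/2}b_ab_a^\top\Sigma^{-1/2},\qquad a\in\mathcal A(\tau),$$
together with $8\Lambda$ equal deterministic pieces of $\lambda\Sigma^{-1/2}B^\top B\Sigma^{-1/2}\preceq I$. Except with probability $ne^{-\Lambda}$,
$$\Sigma/2\preceq\sum_{a\in R\cap\mathcal A(\tau)}b_ab_a^\top+\lambda B^\top B,$$
which is (4.1).

The inequality depends on $\tau$ only through the pair $(\mathcal A(\tau),\mathcal A(2\tau))$. This pair takes at most $2m+1$ values, and a union bound completes the proof. ∎

The implementation will need advantages to accuracy $\theta_t$, and its cost will be governed by $N_t$, where
$$\theta_t:=\frac{\tau_t}{64H},\qquad N_t:=\sum_{a\in U_t}\min\Big\{1,\frac{\psi_a(V_t)^2}{\theta_t^2}\Big\}.$$

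**Theorem 4.2.** *If Assumption 3.1 and (4.1) hold, then*
$$\sum_tN_t=O\big(H^4\Lambda\beta\,mz/n\big).$$

*Proof.* We first show that each row of $B(\tau_t)$ is the gradient of a term for that state in the last two sums of (3.1).

Suppose $f_s(\tau_t)=f_s(2\tau_t)=a$. Then $a\in U_t$ by Lemma 3.2(a), so $\pi_t(s)$ does not come after $a$. By Lemma 3.2(b), it does not come before $a$. Hence $\pi_t(s)=a$. Suppose instead that $f_s(\tau_t)\neq f_s(2\tau_t)$. Then Lemma 3.2(d) forces $s\in F_{t-1}$, so the anchor at $s$ is present.

We also have $R\cap\mathcal A(\tau_t)\subseteq R\cap U_t$. Therefore (4.1) and Lemma 3.3 give
$$\sum_{a\in\mathcal A(\tau_t)}\langle b_a,V_t-V^*\rangle^2\le\frac{\lambda m}{n}\|C_t(V_t-V^*)\|_2^2\le\frac{4\lambda\beta m}{n}\,\ell_t\tau_t^2.$$

Actions in $U_t\setminus\mathcal A(\tau_t)$ are removed in round $t$, so they contribute at most $m$ to $\sum_tN_t$. For the others, use
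$$\psi_a(V_t)^2\le2\Delta_a^2+2\langle b_a,V_t-V^*\rangle^2,\qquad \sum_{t:\,\Delta_a\le\tau_t}\Delta_a^2/\tau_t^2\le4/3.$$
This yields
$$\sum_tN_t\le m+2(64H)^2\Big(\frac{4m}3+\frac{4\lambda\beta m}n\sum_t\ell_t\Big),$$
and Theorem 3.4 finishes the proof. ∎

For fixed $\gamma$ and polylogarithmic $\beta$, the whole run thus sees only $\tilde O(m)$ significant advantages. It remains to compute $V_t$, find those advantages, and turn them into the estimates of step 3.

## 5. Implementation and strongly-polynomial runtime

### 5.1. Maintaining the least-squares fit

Regard $L_1,L_2,\dots$ as one loss whose terms are inserted and deleted. Anchors from different rounds count as different terms. By Lemma 3.2(c), each flagged state causes at most four changes: two for its anchor and two for its action $\pi_t(s)$. By Theorem 3.4, there are $O(z)$ changes in total.

An exact update of the minimizer costs $O(n^2)$ per change. For general dense rows, high-accuracy updates cannot be polynomially faster under the online matrix-vector conjecture [13]. We only need (3.2), however, and our rows have a special form. We combine lazy inverse updates [6, 21] with random walks that select the directions in which the solution may move. Random walks play a related role in selecting terminals for dynamic electrical flows [9].

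Fix an integer $1\le\kappa\le\sqrt n$. Let $\mathsf M(\kappa)\ge n^2$ bound the cost of a matrix product in which two of the three dimensions are $n$ and the other is $\kappa$.

Round 1 is a *base*. A later round becomes a base when at least $\kappa$ changes have occurred since the last base. At a base $r$, let $w_j$ denote the gradient of term $j$. We compute the inverse of $G=C_r^\top C_r$, all the vectors $G^{-1}w_j$, and the exact minimizer $V_r$. Let $P$ be the matrix with rows $p_{\pi_r(s)}$.

Between bases, we run one fresh random walk for each inserted term. If its gradient is $w=\gamma q-e_s$, the walk starts from the distribution $(q+e_s)/2$. At each step, it stops with probability $1-\gamma$ and otherwise moves according to $P$. Its endpoint has the distribution
$$\nu_w^\top=\tfrac12(1-\gamma)(q+e_s)^\top(I-\gamma P)^{-1}. \tag{5.1}$$

Let $J$ consist of the base terms deleted so far, together with the base terms $\psi_{\pi_r(s)}$ for all endpoints $s$ since the base. Then $|J|\le\kappa$. We output
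$$V_t:=\operatorname{argmin}\big\{L_t(V):V\in V_r+\operatorname{span}\{G^{-1}w_j:j\in J\}\big\}. \tag{5.2}$$

Say that the base *fails* if, at some time before the next base, a state $s$ that is not yet an endpoint has $\sum_w\nu_w(s)>\Lambda$. The sum runs over the terms inserted since the base.

**Lemma 5.1.** *Given the past, a base fails with probability at most $ne^{-\Lambda}$. If the current base has not failed, then (3.2) holds with $\beta=12H^2\Lambda$. For $\kappa=1$, it always holds with $\beta=1$. If $|R|\le20n$ and Assumption 3.1 holds, then computing all the $V_t$ takes $O(z)$ walks and $\tilde O(z\mathsf M(\kappa)/\kappa)$ further operations.*

*Proof.* Fix a state $s$. Let $\nu_1,\nu_2,\dots$ be the endpoint distributions after the base, each of which is determined by the past. Since $(1-u)e^u\le1$, the process
$$\mathbf 1\{s\text{ is not among the first }k\text{ endpoints}\}\cdot\exp\Big(\sum_{i\le k}\nu_i(s)\Big)$$
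is a nonnegative supermartingale starting at 1. It ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$. A union bound over $s$ proves the first claim.

For the second claim, we exhibit a good point in the affine space of (5.2). Let $V'$ minimize $L_r$ subject to $\langle w_j,V-V^*\rangle=0$ for all $j\in J$, and set $x=V'-V^*$. The optimality condition is
$$\nabla L_r(V')=2G(V'-V_r)\in\operatorname{span}\{w_j:j\in J\}.$$
Hence $V'$ is feasible in (5.2). Moreover, $\nabla L_r(V')$ is orthogonal to $x$, so $x^\top Gx=L_r(V^*)-L_r(V')$. The terms in $J$ take the same values at $V'$ and $V^*$, and all other base terms are still present in $L_t$. Therefore
$$x^\top Gx\le L_t(V^*). \tag{5.3}$$

Let $y=(I-\gamma P)x$. Up to sign, the rows of $I-\gamma P$ are rows of $C_r$, so $\|y\|_2^2\le x^\top Gx$. By the choice of $J$, the vector $y$ vanishes at every endpoint. For an inserted gradient $w$, (5.1) and the nonnegativity of $(I-\gamma P)^{-1}$ give
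$$|\langle w,x\rangle|\le2H\sum_s\nu_w(s)|y(s)|.$$
By Jensen's inequality, and because the base has not failed,
$$\sum_{w\text{ inserted}}\langle w,x\rangle^2\le4H^2\sum_sy(s)^2\sum_w\nu_w(s)\le4H^2\Lambda\|y\|_2^2.$$
Combining this with (5.3), we obtain
$$L_t(V_t)\le L_t(V')\le2L_t(V^*)+2\|C_tx\|_2^2\le(4+8H^2\Lambda)L_t(V^*).$$
For $\kappa=1$, every change triggers a new base, so $V_t$ is the exact minimizer.

We turn to the cost between bases. Let $Y$ have columns $G^{-1}w_j$ for $j\in J$. Then
$$L_r(V_r+Y\alpha)=L_r(V_r)+\alpha^\top Y^\top GY\alpha,\qquad (Y^\top GY)_{ij}=\langle w_i,G^{-1}w_j\rangle.$$
The loss $L_t$ differs from $L_r$ in at most $\kappa$ terms. As a function of $\alpha$, such a term is determined by its value at $V_r$ and the inner products of its gradient with the columns of $Y$. We store these numbers and the entries of $Y^\top GY$, at a cost of $O(n\kappa)$ per change. Forming and solving the normal equations by Gaussian elimination costs $O(\kappa^3)\le O(n\kappa)$ per round, and forming $V_t$ costs $O(n\kappa)$. Any solution $\alpha$ gives the same $V_t$, since $L_t$ is strictly convex. There are $\tilde O(z)$ rounds and changes, and $n\kappa\le\mathsf M(\kappa)/\kappa$.

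To move to a new base, apply the net changes in blocks of at most $\kappa$, with insertions first. Every intermediate Gram matrix is then positive definite and involves $O(n)$ terms. For a block whose gradients are the columns of $X$, use
$$(G\pm XX^\top)^{-1}=G^{-1}\mp Z(I\pm X^\top Z)^{-1}Z^\top,\qquad Z=G^{-1}X.$$
This updates the inverse and all the vectors $G^{-1}w_j$ in $O(\mathsf M(\kappa))$ operations. The new minimizer costs another $O(n^2)$. The first base is built in the same way, by starting from $G=I$ and finally deleting the $n$ unit rows. There are $O(z/\kappa)$ blocks and bases in total. ∎

### 5.2. Finding the large advantages

We need $g_t$, when step 2 asks for it, and the truncated advantages
$$\bar\psi_t(a):=\psi_a(V_t)\,\mathbf 1\{|\psi_a(V_t)|\ge\theta_t\},\qquad a\in U_t.$$
We find them with a tree of sketches. As in heavy-hitter routines for interior point methods [5], every candidate is checked exactly, so a successful search reveals nothing about the sketch.

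Place the actions at the leaves of a balanced binary tree. Draw independent uniform vectors $\xi_a\in\{\pm1\}^d$ with $d=24\Lambda$. Each node $v$ stores the $d\times(n+1)$ matrix $\sum_a\xi_a(c_a,b_a^\top)$, where the sum runs over the surviving actions below $v$. Building the tree and processing all removals costs $\tilde O(mn)$.

In round $t$, let $E_v=\sum_a\psi_a(V_t)^2$ over the same actions. The *key* of a leaf is $E_v$. The key of an internal node is $\frac2d\|\sum_a\xi_a\psi_a(V_t)\|_2^2$. Either takes $O(n\Lambda)$ operations to compute.

For a fixed vector $u$, the Johnson–Lindenstrauss bound for random signs [1] says that $\frac1d\|\sum_a\xi_au_a\|_2^2$ lies between $\frac12\|u\|_2^2$ and $\frac32\|u\|_2^2$, except with probability $2e^{-d/24}$. So if $(U_t,V_t)$ is independent of the signs, each node satisfies
$$E_v\le\operatorname{key}(v)\le3E_v \tag{5.4}$$
except with probability $2e^{-\Lambda}$.

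**Lemma 5.2.** *Suppose Assumption 3.1 holds before round $t$, and (5.4) holds at every node in round $t$. Then $\bar\psi_t$, and $g_t$ if required, can be computed exactly in $\tilde O(m+nN_t)$ operations. In the returning round, $g_t$ costs $\tilde O(mn)$.*

*Proof.* Start a max-heap with the root. Repeatedly remove a node of largest key, replacing an internal node by its children and reporting a leaf. By (5.4), actions are reported in nonincreasing order of $|\psi_a(V_t)|$.

To find $g_t$, simplify the formulas $\Phi_s^{U_t}$ and set all their variables to 0. When an action is reported, set its variable to the sign of $\psi_a(V_t)$ and update the gates above it. A gate that has become $\pm1$ never changes again, so these updates cost $O(m)$ in the round. Pause when an action of $W_t$ is reported or some formula becomes nonzero. If no positive key remains before that happens, declare $g_t=0$.

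For $\rho>0$, the map $u\mapsto\operatorname{sign}(u)\mathbf 1\{|u|\ge\rho\}$ is nondecreasing, so it commutes with the formulas. Hence $g_t\ge\rho$ if and only if reporting all actions with $|\psi_a(V_t)|\ge\rho$ triggers the pause. It follows that $g_t$ equals the last magnitude reported when the pause occurs, and that $g_t=0$ if there is no pause.

When $g_t>0$, every node removed up to the pause has key at least $g_t^2$, because the pausing action or one of its ancestors is in the heap. Also, $g_t\ge\tau_t/(3H)>\theta_t$.

Now continue the search until all keys are below $\theta_t^2$, which yields $\bar\psi_t$. If $g_t$ is not required, run only this part. Every removed node has $E_v\ge\theta_t^2/3$, so its actions contribute at least $1/3$ to $N_t$. At most $3N_t$ nodes are therefore removed at each depth, and each costs $\tilde O(n)$. In the returning round, we visit at worst the whole tree. ∎

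### 5.3. Estimating the gaps

Step 3 runs sampled value iteration [16] on the correction $V^*-V_t$. As in variance-reduced value iteration [26], samples are applied only to this correction. Set $u^0=0$ and iterate
$$h^i(a)=\bar\psi_t(a)+\gamma\mu^i_a-u^i(s)\quad(a\in U_t\cap\mathcal A_s),\qquad u^{i+1}(s)=u^i(s)+\Phi_s^{U_t}(h^i). \tag{5.5}$$
Here $\mu_a^i$ is the mean of $u^i$ over fresh draws from $p_a$. The number of draws is the least power of two that is at least $\max\{1,2\Lambda\|u^i\|_\infty^2/\theta_t^2\}$.

Choose $k=O(H\log(2mH\beta))$ such that $\gamma^k\le(384H\sqrt{m\beta})^{-1}$. Output $\hat V_t=V_t+u^k$ and $\hat\psi_t=h^k$. The following guarantee is proved in Appendix A.

**Lemma 5.3.** *Suppose Assumption 3.1 holds before round $t$, and (3.2) holds in round $t$. Given the past, each $\mu_a^i$ is within $\theta_t$ of $\langle p_a,u^i\rangle$ except with probability $2e^{-\Lambda}$. If all these means are accurate, then (3.3) holds, and the procedure uses $\tilde O(m(H^3+H^5\beta\ell_t))$ draws and operations.*

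### 5.4. The runtime

We can now assemble the three routines.

**Theorem 5.4.** *There is a randomized algorithm that always returns the solution $V^*$ of (2.1) and uses*
$$\tilde O(H^7mn+n^{2.55})$$
*operations in expectation. Without fast matrix multiplication, it uses $\tilde O(H^5mn+n^3)$. Both versions are strongly polynomial for fixed $\gamma$.*

*Proof.* Let $\beta$ be as in Lemma 5.1. Define an *ideal run* by making three changes to the implementation:

- Compute $g_t$ and $\bar\psi_t$ directly, without the sketches.
- Replace $V_t$ by the exact minimizer of $L_t$ whenever it violates (3.2).
- Replace any $\mu_a^i$ whose error exceeds $\theta_t$ by $\langle p_a,u^i\rangle$.

By induction and Lemma 5.3, the ideal run always satisfies Assumption 3.1. It is also independent of the signs $\xi_a$. By Theorem 3.4 and $z\le2m$, it has at most $(2mH\Lambda)^{O(1)}$ bases, sample means, and pairs of a round and a tree node.

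For large $K_0$, a union bound shows that all of the following hold with probability at least $0.9$: inequality (4.1) holds, no base fails, every sample mean is accurate, and (5.4) holds throughout the ideal run. On this event, the actual run coincides with the ideal run, by induction on the rounds. By (3.4) and Markov's inequality, with probability at least $0.9$ we also have $|R|\le20n$ and $z\le20n(2+\ln m)$.

On both events there are $\tilde O(n)$ rounds, and the costs are as follows.

- Preprocessing, tree maintenance, and bookkeeping cost $\tilde O(mn)$.
- By Lemma 5.1, the fits take $\tilde O(n\mathsf M(\kappa)/\kappa)$ operations and $\tilde O(n)$ walks.
- By Lemma 5.2 and Theorem 4.2, the searches cost $\tilde O(H^4\beta mn)$.
- By Lemma 5.3 and Theorem 3.4, the estimates take $\tilde O(H^5\beta mn)$ draws and operations.

Given the past, a draw costs $\tilde O(1)$ operations in expectation and a walk costs $\tilde O(H)$. By Markov's inequality, with probability at least $1/2$ the run returns $V^*$ within a budget of
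$$\tilde O\big(H^5\beta mn+n\mathsf M(\kappa)/\kappa\big). \tag{5.6}$$

Abort a run if it exceeds this budget or reaches an undefined step. Check any returned vector against (2.1), using $O(mn)$ operations. Restart with fresh randomness until the check passes. The output is then always correct, and the expected number of runs is at most two.

Taking $\kappa=1$, $\beta=1$, and $\mathsf M(1)=O(n^2)$ in (5.6) gives the second bound. For the first, take $\kappa=\lfloor\sqrt n\rfloor$ and $\beta=12H^2\Lambda$. The exponent of matrix multiplication with dimensions $n,\sqrt n,n$, in any order, is at most $2.044183$ [17, Table 3]. Hence $n\mathsf M(\kappa)/\kappa=O(n^{2.55})$. The bit lengths are bounded in Appendix A. ∎

For long horizons, one can take $\kappa=1$ and compute all advantages and means exactly. Each of the $\tilde O(n)$ rounds then costs $\tilde O(Hmn)$, which gives the additional bound $\tilde O(Hmn^2)$ for all three models.

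The term $mn$ cannot be avoided when the input is a transition table.

**Proposition 5.5.** *Let $\gamma\in(0,1)$, $n\ge3$, and $m\ge2n$. There is an MDP on which every always-correct algorithm for computing $V^*$ reads $\Omega(mn)$ transition probabilities.*

*Proof.* Take $n-1$ absorbing states with one action each and distinct costs. Give the remaining state $s_0$ the other $m-n+1$ actions. Each has cost zero and moves to a uniformly random absorbing state. Form $\lfloor(n-1)/2\rfloor$ disjoint pairs of absorbing states.

For any action of $s_0$ and any pair, shifting probability from the costlier state to the cheaper one strictly lowers $V^*(s_0)$. Suppose a halting run reads neither of those two entries. The same coin tosses then give the same output on the modified instance, where it is wrong. So every halting run reads at least $(m-n+1)\lfloor(n-1)/2\rfloor$ entries. ∎

Since MDPs are a special case of the other two models, we obtain the following.

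**Corollary 5.6.** *Fix $\gamma\in(0,1)$ and let $m\ge n^{1.55}$. The expected number of operations needed to solve exactly an MDP, a turn-based stochastic game, or a finite-scenario robust MDP is $mn$, up to polylogarithmic factors.*

## 6. Conclusion

We have shown that min–max Bellman equations with a fixed discount factor can be solved exactly in $\tilde O(mn+n^{2.55})$ expected operations. When $m\ge n^{1.55}$, this determines their complexity up to logarithms and closes the gap between exact and approximate planning. It remains open whether $\tilde O(mn+n^\omega)$ operations suffice for all $m$. We have not optimized the power of $H$, and reducing it is another direction for future work.

## Appendix A. Proofs from Section 5

*Proof of Lemma 5.3.* Hoeffding's inequality and the choice of sample size give the first claim. Suppose all the means are accurate, and write $\theta=\theta_t$ and $u^*=V^*-V_t$. Truncation and sampling each contribute an error of at most $\theta$, so
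$$|h^i(a)-\psi_a(V_t+u^i)|\le2\theta. \tag{A.1}$$
By Lemma 2.1, $V_t+u^{i+1}$ is within $2\theta$ of $\mathcal T_{U_t}(V_t+u^i)$. Contraction then gives
$$\|u^i-u^*\|_\infty\le\gamma^i\|u^*\|_\infty+2H\theta. \tag{A.2}$$

The proof of Lemma 3.2(b) uses (3.3) only for earlier rounds. Together with the bound on the anchors, it gives $\ell_t\le4(m+n)+n/16\le9m$. By Lemma 3.3,
$$\|u^*\|_\infty\le2H\sqrt{\beta\ell_t}\,\tau_t=128H^2\sqrt{\beta\ell_t}\,\theta\le384H^2\sqrt{m\beta}\,\theta. \tag{A.3}$$
The choice of $k$ therefore yields $\|u^k-u^*\|_\infty\le3H\theta$. By (A.1) and (2.2),
$$|h^k(a)-\psi_a(V^*)|\le2\theta+6H\theta\le\tau_t/8.$$
This proves (3.3).

Finally, (A.2) gives $\|u^i\|_\infty\le2\|u^*\|_\infty+2H\theta$. By (A.3), each mean uses $O(\Lambda(H^2+H^4\beta\ell_t))$ draws. There are at most $m(k+1)=\tilde O(mH)$ means, and each evaluation of the formulas costs $O(m)$. ∎

*Bit lengths in Theorem 5.4.* Fix $\gamma$, and let $\mathcal L$ be the bit length of the input. A run performs polynomially many operations before it stops or is aborted. Its numbers are of three kinds.

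The first kind consists of the sketches, the Gram matrices, their inverses, and the matrices formed from them in Lemma 5.1. Each is determined by the input, the random signs, and sets of terms, through a bounded number of matrix sums, products, and inversions. None depends on the constants in the anchors. By Cramer's rule, their entries have length polynomial in $\mathcal L$, uniformly over the rounds. The same holds for the intermediate numbers in Gaussian elimination [23, Theorem 3.3]. It also holds within fast matrix multiplication, which is a bilinear recursion of logarithmic depth with fixed rational constants.

The second kind consists of $V_t$, $\hat V_t$, $u^i$, $h^i$, $g_t$, $\tau_t$, the advantages, and the right-hand sides and solutions of the linear systems. Fix the outcomes of all comparisons and coin tosses. Each such quantity is then an affine function of earlier quantities of this kind, with coefficients of length polynomial in $\mathcal L$. Write these quantities over a common denominator. Each affine step adds only polynomially many bits to the denominator and numerators, and there are polynomially many steps.

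The third kind consists of the heap keys and the numbers used for sampling. The keys and sample-size thresholds are rational functions of bounded degree in the preceding numbers, and they are used only in comparisons. Counters and randomly generated numbers have length bounded by the operation budget. Hence every number has length polynomial in $\mathcal L$. ∎
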